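# MIC-SL: Mistakes Improve Communication in Social Learning, and Rational Agents Can Be Arbitrarily Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by learners who see each other's predictions but not each other's data, we study repeated social learning when private signals may be correlated across agents. We determine the best error exponent that a finite group can guarantee on a strongly connected network. It is attained by a protocol that sends bits through deliberate mistakes. We then show that such mistakes are necessary. Four rational agents who all observe one another can be slower than the protocol by an arbitrarily large factor, in every equilibrium. With two states, this cannot happen to three such agents. Finally, when signals may be conclusive, the speed of six myopic agents is not computable.

## 1 Introduction

In sequential classification, a learner receives i.i.d. signals whose law depends on an unknown state $\theta$. After each signal she takes an action, which is her guess of $\theta$. Her performance is measured by her **speed of learning**, the exponential rate at which her probability of a mistake vanishes. With two states, the best speed is the Chernoff information [3].

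Social learning involves $n$ such agents. If they pool independent, identically distributed signals, the speed is multiplied by $n$. The decentralized case, where they only observe actions, is very different. Harel, Mossel, Strack and Tamuz [7] showed that the speed of myopic Bayesian agents stays bounded as $n$ grows, because a wrong consensus is hard to break. Huang, Strack and Tamuz [9] extended this to forward-looking agents on networks. They asked what speed could be reached by a planner who chooses the strategies.

Brandl [2] proved that no strategies escape such a bound, even when signals are correlated across agents. His bound is approached as $n\to\infty$ when the signals are independent and identically distributed. Rospuskova [13] and Liu [10] recently showed that rational agents can beat an isolated learner. For independent symmetric binary signals, Liu also found the exact speed on the complete network, which is the exponent of a lasting wrong consensus.

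These results suggest that a wrong consensus is the only obstacle, so that rationality costs nothing more. In the general model of [2], both the planner's speed and the cost of rationality remained unknown. We approach them with the idea of Boursier and Perchet [1] for multiplayer bandits: agents who share a clock can send bits by taking bad actions on purpose. Mistakes play here the role that collisions play there.

A different line of work gives each agent a single signal. It studies eventual agreement [4, 12, 14] and the hardness of computing Bayesian actions, which is PSPACE-hard on large networks [8]. Our undecidability result concerns the long-run speed of a fixed number of agents.

The contributions are as follows.

**Section 2:** We find the planner's exact speed for any number of agents and states, any correlation between agents and any strongly connected network.

**Section 3:** Rational agents can fall short of this speed by any factor, even with two states on the complete network. Four agents are necessary and sufficient for this. With conclusive signals, no algorithm computes the speed of myopic agents.

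### 1.1 Models

The state $\theta$ is uniform on a set of $K\ge2$ elements. In each period $t\geq1$, a vector $s_t=(s_t^1,\dots,s_t^n)$ is drawn from a law $\mu_\theta$ on a finite set $S$, independently across periods given $\theta$. Agent $i$ sees $s_t^i$, whose law is $\mu_\theta^i$.

She then chooses an action $a_t^i$ among the states. She may use her signals so far, a private random seed and the past actions of her neighbors. The observation network is strongly connected, with $n\geq 2$ agents and diameter $d$. We write $\mathbb P_g$ for probability given $\theta=g$.

**Assumption 1 (Bounded signals).** All the laws $\mu_\theta$ have the same support.

This assumption holds everywhere except in Theorem 4. The speed of a strategy profile is

$$\min_{i}\ \liminf_{t\to\infty}-\frac1t\log \mathbb P(a_t^i\ne\theta).$$

We consider two kinds of behavior.

**Cooperative:** The agents follow any strategies agreed on beforehand.

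**Rational:** The agents play a Nash equilibrium for the payoffs $(1-\delta)\sum_t\delta^{t-1}\mathbf 1\{a_t^i=\theta\}$, with $\delta\in(0,1)$. The value $\delta=0$ stands for **myopic** agents, who always play a most probable state.

Table 1 compares the known results with ours.

| Behavior | Signals across agents | Reference | Speed |
|---|---|---|---|
| Rational | Independent | [7, 9] | Bounded in $n$ |
| Rational, complete network | Independent, symmetric binary | [10] | Exact value |
| Any | Correlated | [2] | At most $r_{\rm bdd}$ |
| Cooperative | I.i.d. | [2] | Tends to $r_{\rm bdd}$ as $n\to\infty$ |
| Cooperative | Correlated | **Theorem 1** | Optimum is $r^*$, see (1) |
| Rational, complete, $n\ge4$ | Correlated | **Theorem 2** | Can stay bounded as $r^*\to\infty$ |
| Rational, complete, $n\le3$ | Correlated | **Theorem 3** | Equal to $r^*$ |
| Myopic, complete, $n=6$ | Correlated, possibly conclusive | **Theorem 4** | Not computable |

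*Table 1. Here $r_{\rm bdd}=\min_{f\ne g}\max_i \mathrm{KL}(\mu^i_g\|\mu^i_f)$. The last three rows concern two states.*

## 2 Cooperative agents: reaching the optimal speed by communicating through mistakes

Our algorithm MIC-SL keeps a common candidate state, which everybody plays by default. Any other action is a message asking the group to drop the candidate.

### 2.1 Preliminary notation

For a law $Q$ on $S$, let $Q^i$ be its $i$-th marginal. Define

$$r^*=\min_{f\ne g}\ \min_{Q}\ \max\Big\{\mathrm{KL}(Q\|\mu_g),\ \max_i \mathrm{KL}(Q^i\|\mu_f^i)\Big\}.\tag{1}$$

For each pair of states, this is a convex program with a finite, attained minimum. It describes joint data that are plausible in state $g$, while each agent's share is plausible in state $f$. The same trade-off appears in multiterminal hypothesis testing with one-bit messages [5, 6].

Let $\hat Q_t$ be the empirical law of $s_1,\dots,s_t$. Agent $i$ **rejects** state $f$ at time $t$ if $\mathrm{KL}(\hat Q_t^i\|\mu^i_f)\ge r^*$. She can check this on her own. Set $\beta_t=(t+1)^{|S|}e^{-r^*t}$.

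**Lemma 1.** In state $g$, with probability at least $1-\beta_t$, nobody rejects $g$ at time $t$ and every other state is rejected by somebody.

### 2.2 Description of the protocol

Identify the states with the integers modulo $K$, and cut time into blocks of $d$ periods. The first candidate is $0$. A block with candidate $f$ runs as follows.

1. **Veto.** An agent who rejects $f$ in the first period of the block plays $f+1$ throughout the block.
2. **Relay.** Every other agent plays $f$ until she sees a neighbor play $f+1$ in this block. She then plays $f+1$, whatever she believes.
3. **Hop.** At the end of the block, everybody knows whether there was a veto. If so, the candidate becomes $f+1$. Otherwise it stays $f$.

**Theorem 1.** Under MIC-SL, for every agent $i$ and every $t>Kd$,

$$\mathbb P(a^i_t\ne\theta)\le K(t+1)^{|S|}e^{-r^*(t-Kd)}.$$

Conversely, no strategy profile on any network has a speed greater than $r^*$.

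The proofs of Lemma 1 and Theorem 1 are in Appendix A.

### 2.3 Is a wrong consensus the only obstacle?

Taking $Q=\mu_g$ in (1) recovers Brandl's bound $r^*\le r_{\rm bdd}$. If all agents receive the same signal, $r^*$ is the speed of a single agent. Unlike in [1], centralized performance is out of reach in general. A message is itself a mistake, so only exponentially rare messages are affordable.

The converse in Theorem 1 comes from a lasting wrong consensus, as in [2, 7]. With two states, rational agents avoid a wrong consensus at the optimal exponent (Lemma 4, Appendix B). Any further loss must therefore come from *disagreement*.

Under MIC-SL, a disagreement is informative because only an agent with strong evidence starts one. A rational agent dissents whenever her belief tilts far enough, whether or not she is nearly certain. The next section shows that this can hide decisive evidence indefinitely.

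## 3 Without cooperation, the rational setting

In this section the states are $0$ and $1$, and the network is complete.

For $\kappa\ge1$, call a profile **$\kappa$-greedy** if, almost surely, an agent whose posterior odds for a state exceed $\kappa$ plays that state. Myopic profiles are $1$-greedy. Rational profiles are $\frac1{1-\delta}$-greedy (Lemma 3, Appendix B).

### 3.1 An unbounded loss

**Theorem 2.** Let $n\ge4$, $\kappa\ge1$ and $R>0$. There are laws $\mu_0,\mu_1$ satisfying Assumption 1 such that $r^*\ge R$, while every $\kappa$-greedy profile satisfies

$$\mathbb P(a_t^i\ne\theta)\ge\tfrac12(8\kappa)^{-8t}\qquad\text{for all } i \text{ and } t.$$

Every equilibrium then has speed at most $8\log\frac{8}{1-\delta}$, however large $R$ is. Only greediness is used. A method that is optimal for all signal laws must therefore sometimes act against arbitrarily large odds.

The next result shows that four agents are needed. Myopic agents also lose nothing when signals are weak.

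**Theorem 3.** For any laws satisfying Assumption 1:

1. if $n\le3$, every $\kappa$-greedy profile has speed $r^*$;
2. for any $n$, every myopic profile has speed at least $\min\{r^*,\log\frac n{n-1}\}$.

One might still hope for a formula like (1) for rational agents. No computable formula exists once signals may be conclusive.

**Theorem 4.** Drop Assumption 1. An algorithm turns any two-counter machine into laws $\mu_0,\mu_1$ for six agents, with entries in $\mathbb Q$, such that cooperative agents can avoid all mistakes from period 2 on. For every myopic profile:

1. if the machine halts, there is a deterministic period after which almost surely nobody errs;
2. otherwise $\mathbb P(a_t^i\ne\theta)\ge c^t/2$ for all $i$ and $t$, where $c$ is the least positive entry of $\mu_0$ and $\mu_1$.

In particular, it is undecidable whether the myopic speed is finite.

Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendix C.

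### 3.2 A disagreement that hides the truth

We describe the laws of Theorem 2 for $n=4$. Agents 1 and 2 form **camp 0**, and agents 3 and 4 form **camp 1**. We want each camp to keep playing its own number. One member of the correct camp will be nearly certain, but nobody else will be able to tell her from a member who merely leans that way.

For this to last, her partner must remain uncertain. Signals are independent over time, so the agents' actions have to enforce this. We arrange that any change in the signals soon makes somebody switch.

A signal consists of a **mode**, either *start* or *run*, which is common to all agents, and a private **level** in $\{0,\dots,5\}$. The vector of the four levels is called a **pattern**. Let $\Gamma=8\kappa$ and consider the following patterns and weights.

| Type $v$ | Core pattern $x_v$ | Start weight | Run weight | Filler pattern | Start weight | Run weight |
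|---|---|---|---|---|---|---|
| 1 | $(2,4,5,1)$ | $\Gamma^{10}$ | $1$ | $(0,0,1,1)$ | $\Gamma^{11}$ | $\Gamma$ |
| 2 | $(1,4,5,2)$ | $\Gamma^{8}$ | $1$ | $(0,0,2,2)$ | $\Gamma^{11}$ | $\Gamma^3$ |
| 3 | $(2,3,5,3)$ | $1$ | $1$ | $(0,0,3,3)$ | $\Gamma^{11}$ | $\Gamma^5$ |
| 4 | $(1,3,5,4)$ | $\Gamma^{4}$ | $1$ | $(0,0,4,4)$ | $\Gamma^{11}$ | $\Gamma^7$ |

Each $x_v$ has a **twin**, obtained by exchanging the two agents within each camp. The twin is a core pattern with the same type and weights. These twelve patterns form **side 1**. Exchanging agents $1\leftrightarrow3$ and $2\leftrightarrow4$ gives the twelve patterns of **side 0**, with the same types and weights.

Fix a small $\epsilon>0$. In state $\theta$, the mode is uniform. The weights of the patterns on side $1-\theta$ are multiplied by $\epsilon^3$ in start mode and by $\epsilon$ in run mode. The pattern is then drawn proportionally to the weights. By symmetry, the normalizing constants do not depend on $\theta$. Assumption 1 holds.

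Let $E_t$ be the event that the first $t$ modes are *start, run, …, run* and that every agent plays her camp's number in periods $1,\dots,t$. A pattern $y$ **covers** a core pattern $x$ if $y^i\ge x^i$ for the three agents with $x^i\ne5$.

**Lemma 2.** Let $\epsilon$ be small enough, depending only on $\kappa$. For every $\kappa$-greedy profile, up to null sets:

- $E_1$ is the event that the first signal is a core pattern in start mode;
- for $t\ge2$, $E_t$ is the event that the modes are *start, run, …, run* and the patterns are $(x,\dots,x,y)$, where $x$ is a core pattern and $y$ covers $x$.

Repeating a core pattern of the true side thus sustains the disagreement, at a cost per period that stays bounded as $\epsilon\to0$. Yet every pattern gives somebody a level 0 or 5, which is nearly conclusive. Hence $r^*\to\infty$.

## 4 Conclusion

Communicating through mistakes gives the optimal speed of social learning for arbitrary correlations between agents. Rational agents avoid a wrong consensus equally well, but they can be held back by a disagreement that a cooperative group would resolve quickly. On the complete network with two states, this loss first appears with four agents, and it is then unbounded.

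Two questions remain. The laws of Theorem 2 are finely balanced and do not have full support, so it is open whether the loss occurs on an open set of laws. It is also open whether Theorem 4 has an analogue under Assumption 1.

## A Complementary material for Section 2

### A.1 Analysis of MIC-SL

*Proof of Lemma 1.* The method of types [3, Section 11.2] gives

$$\mathbb P_g\big(\mathrm{KL}(\hat Q_t\|\mu_g)\ge r^*\big)\le\beta_t.$$

Suppose that $\mathrm{KL}(\hat Q_t\|\mu_g)<r^*$. Taking marginals does not increase the divergence, so nobody rejects $g$. For $f\ne g$, definition (1) applied to $Q=\hat Q_t$ forces $\mathrm{KL}(\hat Q^i_t\|\mu^i_f)\ge r^*$ for some $i$. ∎

*Proof of the error bound in Theorem 1.* Consider the block containing $t$ and the $K-1$ blocks before it. Their first periods lie in $(t-Kd,t]$.

Suppose the event of Lemma 1 holds in these $K$ periods. During the first $K-1$ blocks, the candidate advances until it reaches the true state, and then stays there. The last block has no veto, so everybody is right at time $t$. A union bound concludes. ∎

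### A.2 The converse

As in [2], we fix an initial stretch of time and study a consensus that follows it.

Suppose a profile has speed greater than $r^*$. Then there are $r>r^*$ and $C$ such that, in every state and for all $t$, the probability that somebody errs at time $t$ is at most $Ce^{-rt}$. Fix $\rho\in(r^*,r)$, and let $(f,g,Q)$ attain (1).

Let $\mathbb P^{m,\nu}$ be the law under which signals are drawn from $\mu_f$ up to period $m$ and from $\nu$ afterwards. Let $C_m$ be the event that everybody plays $f$ in all periods after $m$.

**Step 1: if $\mathrm{KL}(\nu\|\mu_f)\le r^*$, then $\mathbb P^{m,\nu}(C_m)\to1$ as $m\to\infty$.**

Put $L_t=\sum_{u=m+1}^t\log\frac{\nu(s_u)}{\mu_f(s_u)}$. By the strong law of large numbers, $\sup_{t>m}\,(L_t-\rho(t-m))$ is finite almost surely under $\mathbb P^{m,\nu}$. Its distribution does not depend on $m$. Hence

$$\mathbb P^{m,\nu}(\exists t>m: L_t>\rho t)\to0.$$

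A change of measure gives

$$\mathbb P^{m,\nu}(\exists i:a_t^i\ne f,\ L_t\le\rho t)\le e^{\rho t}\,\mathbb P_f(\exists i:a_t^i\ne f)\le Ce^{-(r-\rho)t}.$$

The sum of these bounds over $t>m$ tends to $0$.

**Step 2: $\mathbb P^{m,Q}(C_m)\to1$.**

Feed the strategy of agent $i$ with her true seed and signals, the true actions of periods $1,\dots,m$, and the action $f$ for everybody afterwards. Let $C_m^i$ be the event that it outputs $f$ in all periods after $m$. By induction on time, $C_m=\bigcap_iC_m^i$.

On the support of $\mu_f$, define

$$\nu_i(s)=\mu_f(s)\,\frac{Q^i(s^i)}{\mu_f^i(s^i)}.$$

This law has $i$-th marginal $Q^i$, and $\mathrm{KL}(\nu_i\|\mu_f)=\mathrm{KL}(Q^i\|\mu_f^i)\le r^*$.

The event $C_m^i$ depends only on the seeds, the first $m$ signal vectors and the later signals of agent $i$. Therefore

$$\mathbb P^{m,Q}(C^i_m)=\mathbb P^{m,\nu_i}(C_m^i)\ge\mathbb P^{m,\nu_i}(C_m)\to1.$$

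A union bound over $i$ proves the claim.

**Step 3: conclusion.**

Fix $m$ with $\mathbb P^{m,Q}(C_m)\ge1/2$. By Assumption 1, the law of the first $t$ signal vectors under $\mathbb P^{m,Q}$ has a density with respect to their law under $\mathbb P_g$. Its logarithm divided by $t$ tends to $\mathrm{KL}(Q\|\mu_g)<\rho$, almost surely under $\mathbb P^{m,Q}$. Thus, for large $t$,

$$\mathbb P_g(\text{everybody plays } f\text{ at time }t)\ge \tfrac14e^{-\rho t}.$$

This contradicts the bound $Ce^{-rt}$. ∎

## B Complementary material for Section 3

### B.1 Auxiliary lemmas

The first lemma is a standard argument, used in [9, 12].

**Lemma 3.** A rational profile is $\frac1{1-\delta}$-greedy.

*Proof.* The myopic case is immediate. For $\delta>0$, let $p$ be the posterior probability of the state that an agent does not play at time $t$. Her normalized continuation payoff is at most $(1-\delta)(1-p)+\delta$. Playing that state forever would give her $p$. In equilibrium we thus have $p\le1-(1-\delta)p$ almost surely, that is, $\frac p{1-p}\le\frac1{1-\delta}$. ∎

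Greediness gives a form of the imitation principle [4]. If an event $A$ and a guess $\hat a$ are determined by the information of agent $i$ at time $t$, then

$$\mathbb P(A,\ a_t^i\ne\theta)\le\kappa\,\mathbb P(A,\ \hat a\ne\theta).\tag{2}$$

Indeed, when the two guesses differ, their conditional error probabilities have ratio at most $\kappa$.

Fix $0<\gamma<\frac1{1+\kappa}$. An agent is **sure** of a state if she gives the other state probability less than $\gamma$. She **doubts** if she is not sure of the true state. A $\kappa$-greedy agent who errs must doubt. Let $B_t$ be the event that every agent doubts at time $t$ or at time $t+1$.

**Lemma 4.** $\mathbb P(B_t)\le\zeta_t$, where $\zeta_t=(1+2n/\gamma)\beta_t$.

*Proof.* Let the state be $g$, and put $f=1-g$. By Lemma 1, outside an event of probability at most $\beta_t$, some agent rejects $f$ at time $t$.

For an agent $i$ and $u\in\{t,t+1\}$, let $F$ be the event that she rejects $f$ at time $t$ and gives $f$ probability at least $\gamma$ at time $u$. She knows at time $u$ whether $F$ holds, so $\mathbb P_f(F)\ge\gamma\,\mathbb P_g(F)$. Lemma 1 in state $f$ gives $\mathbb P_f(F)\le\beta_t$. Summing over $i$ and $u$ concludes. ∎

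**Lemma 5.** If $y$ covers a core pattern $x$, then either $y=x$ or $y$ is a core pattern of the opposite side.

*Proof.* By symmetry, take $x=x_v$, so that coordinates 1, 2 and 4 are compared. We rule out the other candidates for $y$.

- A filler has a zero in one of these coordinates.
- A twin on side 1 has second coordinate at most 2, while that of $x_v$ is at least 3.
- The pattern $x_u$ with $u<v$ has a smaller fourth coordinate.
- For $x_u$ with $u>v$, look at the first two coordinates, which are $(2,4),(1,4),(2,3),(1,3)$ in order. Each pair is smaller than every earlier pair in at least one entry. ∎

### B.2 Proof of Lemma 2

All odds and likelihood ratios of an agent are taken in favor of her camp's number.

**Fresh signals.** Level 5 occurs for an agent only on her own side, and level 0 only on the other side. Their likelihood ratios are $\epsilon^{-1}$ and $\epsilon$ in run mode, and $\epsilon^{-3}$ and $\epsilon^{3}$ in start mode. Every signal in run mode has a ratio in $[\epsilon,\epsilon^{-1}]$.

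Now take a level $v\in\{1,2,3,4\}$. On her own side, it occurs in one core pattern and one filler, both of type $v$. On the other side, it occurs in exactly two core patterns. Their types are $\{2,4\}$, $\{1,3\}$, $\{3,4\}$ and $\{1,2\}$ for $v=1,2,3,4$ respectively.

As $\epsilon\to0$, its ratio in start mode therefore tends to a value of at least $\Gamma/2$. Its ratio in run mode tends to

$$\ell_v=\frac{1+\Gamma^{2v-1}}2.$$

Let $o_v$ be the start weight of the core pattern on her side in which she has level $v$, divided by the total start weight of the two on the other side:

$$o_1=\frac{\Gamma^{10}}{\Gamma^8+\Gamma^4},\quad o_2=\frac{\Gamma^8}{\Gamma^{10}+1},\quad o_3=\frac1{1+\Gamma^4},\quad o_4=\frac{\Gamma^4}{\Gamma^{10}+\Gamma^8}.\tag{3}$$

Up to factors in $[\frac12,1]$, these are $\Gamma^2,\Gamma^{-2},\Gamma^{-4},\Gamma^{-6}$, and $\ell_u$ is $\Gamma^{2u-1}$. Hence, for $u,v\in\{1,2,3,4\}$,

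$$o_v\ell_u\ge\frac\Gamma4=2\kappa\ \text{ if }u\ge v,\qquad o_v\ell_u\le\frac1\Gamma=\frac1{8\kappa}\ \text{ if }u<v.\tag{4}$$

**First period.** In start mode and for small $\epsilon$, an agent plays her camp's number exactly when her level is not 0. This gives the description of $E_1$.

**Induction.** Assume the description of $E_t$, and let period $t+1$ be in run mode. On $E_t$, every agent knows that $E_t$ holds. This event is determined by the signals, so the seeds do not affect beliefs. An agent's odds are her *past odds*, given $E_t$ and her first $t$ levels, multiplied by the ratio of her fresh signal.

Each sequence in $E_t$ has likelihood ratio at least $\epsilon^{-2}$ in favor of the side of its first pattern. An agent who can deduce that side thus has odds at least $\epsilon^{-1}>\kappa$ for it after her fresh signal, and she plays it. There are two cases.

*(a) The past is $(x,\dots,x,y)$ with $y\ne x$.* By Lemma 5, $y$ is a core pattern on the side opposite to $x$. Consider the agent with level 5 in $y$. Her camp is the side of $y$, and her first level was not 5.

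Any sequence $(x',\dots,x',y')$ in $E_t$ that fits her levels has $y'\ne x'$, with $y'$ on her side. By Lemma 5, $x'$ is on the other side. She deduces this and switches, so $E_{t+1}$ fails.

*(b) The past is $(x,\dots,x)$.* The agent with level 5 deduces the side of $x$ and keeps her action.

Consider an agent with level $v\le4$. Remove the mode probabilities and normalizing constants, which are the same in both states. In state $\theta$, a constant sequence on side $\theta$ then has mass equal to its start weight. Every other sequence in $E_t$ has mass at most $\epsilon\Gamma^{10}$ by Lemma 5, and there are at most $16^2$ of them.

Her past odds therefore tend to $o_v$ as $\epsilon\to0$, uniformly in $t$. For small $\epsilon$, inequality (4) and the ratios of levels 0 and 5 show that she keeps her action exactly when her fresh level is at least $v$. So $E_{t+1}$ holds exactly when the new pattern covers $x$. ∎

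### B.3 Proof of Theorem 2

Take $n=4$. In state 1, the pattern $x_1$ in start mode has probability at least $1/(20\Gamma)$. In run mode it has probability at least $1/(8\Gamma^7)$. Both bounds are at least $\Gamma^{-8}$.

By Lemma 2, $\mathbb P_1(E_t)\ge\Gamma^{-8t}$, and the same holds in state 0 by symmetry. On $E_t$, each agent is wrong in one of the two states. This proves the error bound.

We now bound $r^*$, taking $g=1$ and $f=0$ by symmetry. Let $Q$ be supported on the support of $\mu_1$. Consider four events:

- the pattern is on side 0;
- agent 3 has level 5;
- agent 4 has level 5;
- agent 1 has level 0.

Every pattern belongs to one of them, so one of them has $Q$-probability at least $1/4$. The first has $\mu_1$-probability at most $\epsilon$. Each of the others concerns a single agent and has $\mu_0$-probability at most $\epsilon$.

For any laws $P,P'$ and event $A$, we have $\mathrm{KL}(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2$. Applying this to the corresponding term of (1) gives

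$$r^*\ge\tfrac14\log(1/\epsilon)-\log2,$$

which exceeds $R$ for small $\epsilon$.

For $n>4$, put the extra agents in camp 0 and give each a copy of agent 1's signal. Whenever the proof of Lemma 2 forces agent 1's action, it forces the same action for them. The rest is unchanged. ∎

### B.4 Proof of Theorem 3

**Part 1.** Let $e_t$ be the probability that somebody errs at time $t$. If the agents disagree at time $t$, one of them is alone in her action, since $n\le3$. Let $A_j$ be the event that $j$ is the first such agent. These events are disjoint, they are public at time $t+1$, and $\sum_j\mathbb P(A_j)\le e_t$.

On $A_j$, consider the following guess for agent $j$ at time $t+1$: repeat $a_t^j$ if she is now sure of it, and switch otherwise. This guess can fail in two ways.

- She is sure of the false state. Together with $A_j$, this has probability at most $\gamma\,\mathbb P(A_j)$.
- The action $a_t^j$ is correct and she is not sure of it. All the others erred at time $t$, so $B_t$ holds.

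By (2) and Lemma 4,

$$\sum_j\mathbb P(A_j,\ a^j_{t+1}\ne\theta)\le\kappa(\gamma e_t+\zeta_t).$$

At time $t+2$, any agent can guess $a^j_{t+1}$ on $A_j$, and guess the common action of time $t$ if there was no disagreement. A wrong common action implies $B_t$. Applying (2) to each agent gives

$$e_{t+2}\le3\kappa^2\gamma\,e_t+6\kappa^2\zeta_t.$$

Choose $\gamma$ with $3\kappa^2\gamma\le e^{-2r^*}$. Then $e^{r^*t}e_t$ grows at most polynomially, so the speed is at least $r^*$. Theorem 1 gives equality.

**Part 2.** Let $\hat\theta_t$ be a most probable state given all actions up to time $t$, and now set $e_t=\mathbb P(\hat\theta_t\ne\theta)$. For every myopic agent $j$,

$$e_{t+1}\le\mathbb P(a_{t+1}^j\ne\theta)\le e_t.$$

Let $G_j$ be the event that she is sure of $1-\hat\theta_t$ at time $t+1$. She could follow $\hat\theta_t$ except on $G_j$, so

$$\mathbb P(a_{t+1}^j\ne\theta)\le e_t-(1-2\gamma)\mathbb P(G_j).$$

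If $\hat\theta_t$ is wrong and no $G_j$ occurs, then $B_t$ holds. Hence $\sum_j\mathbb P(G_j)\ge e_t-\zeta_t$. Averaging over $j$ gives

$$e_{t+1}\le\Big(1-\frac{1-2\gamma}n\Big)e_t+\zeta_t.$$

The speed is thus at least $\min\{r^*,-\log(1-\frac{1-2\gamma}n)\}$. Letting $\gamma\to0$ concludes. ∎

## C On the undecidability of the myopic speed

A two-counter machine has control states $q\in\{1,\dots,N\}$ and nonnegative integer counters $k_1,k_2$. It starts at $(q,k_1,k_2)=(1,0,0)$. Given a non-halting $q$ and the set $Z\subseteq\{1,2\}$ of counters equal to zero, it moves to a control state $q'$ and adds $\Delta_j\in\{-1,0,1\}$ to counter $j$. Whether it halts is undecidable [11].

### C.1 Description of the signals

We reuse the sixteen core patterns and the numbers $o_v$ of (3), with

$$\Gamma=16,\qquad\Lambda=\Gamma^{12},\qquad\tau=1/100.$$

Write $w(x)$ for the start weight of a core pattern $x$, and $b(x)\in\{0,1\}$ for its side. Set $k_0=\Delta_0=0$.

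A **core outcome** is a pair $(x,j)$ with $j\in\{0,1,2\}$. It occurs only in state $b(x)$, and it produces the following signals.

- The agent with level 5 is told the state.
- Each other agent $i\le4$ sees $(x^i,j)$.
- Agents 5 and 6 see whether the told agent has an odd or an even index.

The configuration $(q,k_1,k_2)$ will be encoded by the weights

$$W_{q,k}(x,j)=w(x)\,\tau^{k_j}\,(4^j\Lambda^q)^{b(x)}.$$

Under these weights, an agent $i\le4$ who sees $(v,j)$ has odds

$$O_q(v,j)=o_v\,(4^j\Lambda^q)^{\pm1}$$

for her camp's number. The sign is $+$ in camp 1 and $-$ in camp 0.

For either parity, agents 5 and 6 have odds $\Lambda^q\sigma(k)$ for state 1, where

$$\sigma(k)=\frac{1+4\tau^{k_1}+16\tau^{k_2}}{1+\tau^{k_1}+\tau^{k_2}}.$$

Let $\sigma_Z$ equal $1,\ 2.5,\ 8.5,\ 7$ for $Z=\emptyset,\{1\},\{2\},\{1,2\}$ respectively. If $Z$ is the true set of zero counters, then $|\sigma(k)-\sigma_Z|\le 0.2$. For every other $Z$, this distance exceeds $1$.

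The mode is public, uniform and independent of the state. There is a start mode, and a mode $(q,Z)$ for every non-halting $q$ and every $Z$. We prescribe the following weights and likelihood ratios.

| | Start mode | Mode $(q,Z)$ |
|---|---|---|
| Weight of $(x,j)$ | $W_{1,(0,0)}(x,j)$ | $\tau^{\Delta_j}\Lambda^{(q'-q)b(x)}$ |
| Agent $i\le4$, signal $(v,j)$, ratio for her camp | $2$ | $2/O_q(v,j)$ |
| Agent 5, odd, ratio for state 1 | $2$ | $\Lambda^{-q}/(\sigma_Z-\frac12)$ |
| Agent 5, even, ratio for state 1 | $2$ | $2\Lambda^{-q}$ |
| Agent 6, odd, ratio for state 1 | $2$ | $\Lambda^{-q}/(\sigma_Z+\frac12)$ |
| Agent 6, even, ratio for state 1 | $2$ | $\Lambda^{-q}/10$ |

These ratios are obtained with **fillers**. A filler gives one agent one of the signals in the table and tells the state to everybody else. It changes the ratio of no other signal in the table. Adding a suitable weight of it in one of the two states therefore sets the ratio of that signal to the prescribed value.

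Finally, in each mode, scale all weights by the same small constant in both states. Give the remaining probability to a filler that tells the state to everybody. All entries can be computed in $\mathbb Q$.

In every period, one of agents 1 to 4 is told the state. Cooperative agents can thus play 1 in period 1 exactly when told that $\theta=1$, which makes the state public.

### C.2 Proof of Theorem 4

A finite public history of modes and actions is **open** if it has positive probability in both states. An infinite history is open if all its prefixes are.

**Lemma 6.** Along an infinite open history, no filler occurs and agents 1 to 4 always play their camp's number. Moreover, the parity of the agent told in period 1 never becomes public.

*Proof.* Let $N_\theta(t)$ be the set of agents $i\le4$ who may have been told the state in period 1, given the first $t$ periods of the history and state $\theta$. These sets are nonempty and decrease to a limit $N_\theta$. Members of $N_\theta$ always play $\theta$ along the history, so $N_0$ and $N_1$ are disjoint.

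Suppose $N_\theta(t)=\{i\}$. Then agent $i$ knows the state: either she was told it in period 1, or it is not $\theta$. Her next action reveals it, contradicting openness. Hence $|N_0|=|N_1|=2$, and two of the four agents play each action in every period.

A filler makes at least three of them agree, so none occurs. The first outcome is therefore a core outcome, and $N_\theta$ is camp $\theta$. Both parities remain possible. ∎

**Lemma 7.** An infinite open history exists if and only if the machine never halts. In that case, every action along it is a strict best reply.

*Proof.* We build such a history period by period and show that it is forced. The invariant after period $t\ge1$ is the following.

> The possible sequences of outcomes are exactly the constant sequences of core outcomes. Their joint probabilities with the state are proportional to $W_{q,k}$, where $(q,k)$ is the configuration after $t-1$ steps of the machine.

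Every number $o_v4^{\pm j}$ lies in $[\Gamma^{-8},\Gamma^3]$, and $\Lambda>2\Gamma^{11}$.

*First period.* In a mode $(q,Z)$, an untold agent of camp 1 has odds $2/O_q(v,j)<1$. Every core outcome leaves such an agent, and she plays 0, contrary to Lemma 6. So the mode is start.

In start mode, on every core outcome, agents 1 to 4 play their camp's number and agents 5 and 6 play 1. These actions exclude the fillers, so the invariant holds.

Now assume the invariant, and consider the mode of the next period.

*Wrong control state.* In start mode, untold members of camp 0 have odds $2O_q(v,j)<1$. In a mode $(\tilde q,Z)$ with $\tilde q\ne q$, untold members of one camp have odds at most $2\Gamma^{11}/\Lambda<1$.

In the state opposite to that camp's number, core outcomes never tell its members the state, so they switch. A history on which they keep their action is therefore not open, and Lemma 6 rules out these modes. If $q$ is halting, this excludes every mode.

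*Right control state.* Let the mode be $(q,Z)$. An untold agent with past signal $(v,j)$ and fresh signal $(u,j')$ has odds

$$2\,\frac{o_v}{o_u}\,4^{\pm(j-j')}.$$

If the outcome repeats, these odds equal 2, and agents 1 to 4 keep their actions. Suppose instead that it changes from $(x,j)$ to another core outcome $(y,j')$. The two patterns are on the same side.

- If $y\ne x$, Lemma 5 gives an untold agent with $u<v$. Her odds are at most $2\cdot2\Gamma^{-2}\cdot16=1/4$, so she switches.
- If $y=x$ and $j'\ne j$, the untold agents of one camp have odds at most $1/2$. Each camp has an untold agent, so somebody switches.

Thus exactly the constant sequences remain.

On these sequences, agents 5 and 6 play $(1,0)$ when the parity is even. When it is odd, they play $(1,0)$ exactly if $|\sigma(k)-\sigma_Z|<1/2$. A wrong set $Z$ would therefore make the parity public, contrary to Lemma 6.

With the right $Z$, their actions reveal nothing. The weights are multiplied by $\tau^{\Delta_j}\Lambda^{(q'-q)b(x)}$, which gives the invariant for the next configuration. The history therefore extends forever exactly when the machine never halts, and no tie occurs along it. ∎

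Suppose the machine halts. The open histories form a finitely branching tree with no infinite branch. By König's lemma, this tree is finite. After some deterministic period, the public history almost surely determines the state, and myopic agents no longer err.

Suppose the machine never halts. In each state, some signal sequence of probability at least $c^t$ forces the first $t$ periods of the history of Lemma 7. Each agent's action at time $t$ is wrong in one of the two states, so $\mathbb P(a_t^i\ne\theta)\ge c^t/2$. ∎
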